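\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{The Statistical Price of Rational Choice:\\ Sharp Limits for Data-Driven Preferences\\ in Gaussian Estimation Under Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization and distributionally robust optimization both use the data to rank all decisions, and then take the best feasible one. We determine what this costs when a $d$-dimensional Gaussian mean, known to lie in a compact convex menu, is estimated under unit isotropic noise and squared loss. First, for every compact convex set $K$, the best worst-case risk of a menu-independent preference, over the convex subsets of rigid copies of $K$, has the order given by the fixed point of the local Gaussian width of $K$. Least squares is thus rate-optimal among all such preferences, even where it is polynomially worse than minimax. Second, we allow $T$ adaptively chosen preferences, on menus whose minimax risk is at most a known $r\in[2,d]$. The best risk has order $\sqrt{dr}$ for $T=1$. It keeps this order for up to $e^{\sqrt{dr}}$ convex preferences, a class that contains the usual ambiguity-averse criteria. For $T\ge d$ arbitrary preferences, it has order $\min\{\sqrt{dr},\,r+r^2/\log T\}$. In particular, an algorithm that sees the menu only through polynomially many optimization calls, convex or not, loses a factor of order at least $(d/\log d)^{1/3}$ against the minimax risk on some symmetric convex body.
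\end{abstract}

\section{Introduction}

Most learning methods work in two stages. A sample $\boldsymbol\xi^n$ is turned into a criterion that scores every conceivable decision, and the criterion is minimized over the decisions that are available:
\[
\hat\theta\in\arg\min_{\theta\in\Theta}V_{\boldsymbol\xi^n}(\theta).
\]
Empirical risk minimization (ERM), its regularized versions and distributionally robust optimization (DRO) differ only in the first stage. Bariletto, Nguyen and Ho (2024) identify these criteria with the preference models of decision theory under ambiguity. They use the correspondence to build further criteria from smooth ambiguity aversion and Dirichlet process posteriors. All of these models share one premise: the ranking of two decisions does not depend on what else is feasible.

How good can the best method of this kind be? There is room for improvement, since ERM can miss the minimax rate by a polynomial factor, even in well-specified convex problems with Gaussian noise. One may hope that the right attitude toward ambiguity closes the gap.

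We answer this question for the estimation of a Gaussian mean under convex constraints and squared loss. With the noise level normalized to one, there are three results.
\begin{enumerate}
\item \textbf{No single preference improves on the rate of ERM.} Fix any compact convex set $K$, and let the feasible set be a convex subset of a rigid copy of $K$. The best worst-case risk of a data-driven preference has the same order as the classical Gaussian width bound for least squares (Theorem~\ref{thm:width}). No monotonicity, continuity or convexity of the preference is assumed.
\item \textbf{Iterating ambiguity-averse preferences does not help.} Over convex sets in $\R^d$ with minimax risk at most $r\in[2,d]$, the best single preference has risk of order $\sqrt{dr}$. So does the best adaptive sequence of up to $e^{\sqrt{dr}}$ convex criteria (Theorem~\ref{thm:convex}).
\item \textbf{Iterating arbitrary preferences helps, by an amount that we determine.} With $T\ge d$ of them, and with $r$ known, the best risk has order $\min\{\sqrt{dr},\,r+r^2/\log T\}$ (Theorem~\ref{thm:general}). For $d\le T\le e^d$, the worst ratio of risk to $r$ falls from $d^{1/2}$ to $(d/\log T)^{1/3}$, and no further.
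\end{enumerate}

\paragraph{Related Literature.} The suboptimality of minimum contrast estimators on large classes goes back to Birg\'e and Massart (1993). For convex constraints, see Zhang (2013) and Chatterjee (2014). Prasadan and Neykov (2024) study when least squares is minimax and give upper bounds for it of the type $\sqrt{dr}$. Al-Ghattas (2026) shows that its risk can increase when the constraint is tightened. These works analyze particular estimators, whereas our lower bounds cover every criterion.

The minimax rate is governed by local entropy rather than Gaussian width (Le Cam, 1973; Birg\'e, 1983; Mendelson, 2017; Neykov, 2023). The general estimators that attain it use the whole model, through nets or pairwise tests; see also Baraud and Birg\'e (2018). Neykov (2025) obtains efficient near-minimax estimators for a special class of convex bodies. Corollary~\ref{cor:price} excludes such a result for general convex bodies in the oracle model. In other settings, Mathieu and Minsker (2019) improve the guarantees of robust ERM by a second minimization, and Rohatgi et al.\ (2025) prove a barrier for next-token objectives under misspecification. To our knowledge, the lower bound of Theorem~\ref{thm:width} and both halves of Theorem~\ref{thm:general} are new. Borrowed techniques are credited where they are used.

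\bigskip
Section~\ref{sec:setting} describes the decision environment. Section~\ref{sec:single} treats a single preference and Section~\ref{sec:many} treats sequences of preferences. Section~\ref{sec:algorithm} presents the learner that attains the third rate, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Data-Driven Preferences and Rational Choice}\label{sec:setting}

\subsection{The Decision Environment}

Let $\xi_1,\dots,\xi_n$ be iid $\mathcal N(\theta_\star,I_d)$ and let $h(\theta,\xi)=\|\xi-\theta\|^2$, so that the excess risk of $\theta$ is $\|\theta-\theta_\star\|^2$. The residuals $\xi_i-\bar\xi$ are independent of $\bar\xi$ and their law does not involve $\theta_\star$. We absorb them, with any other randomization, into a seed $\omega$. After multiplying parameters by $\sqrt n$, the observation is
\[
Y=\theta_\star+Z,\qquad Z\sim\mathcal N(0,I_d).
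\]
Risks on the original scale are obtained by dividing ours by $n$. Gaussian linear regression with a fixed full-rank design, known variance and prediction loss reduces to the same model by a linear change of variables.

A \emph{menu} is a nonempty compact convex set $\Theta\subset\R^d$, and the true mean belongs to the menu. The benchmark is the minimax risk of estimators that know the menu,
\[
\M(\Theta):=\inf_{\tilde\theta}\sup_{\theta_\star\in\Theta}\E\|\tilde\theta(Y)-\theta_\star\|^2 .
\]
We write $B(c,R)$ for a closed Euclidean ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\subsection{Rational Learners}

A \emph{rational choice function} $\Gamma$ selects a point $\Gamma(\Theta)\in\Theta$ from every menu, subject to the axiom of Nash (1950):
\begin{description}
\item[(IIA)] If $\Theta'\subseteq\Theta$ are menus and $\Gamma(\Theta)\in\Theta'$, then $\Gamma(\Theta')=\Gamma(\Theta)$.
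\end{description}
Choosing the best element of a weak order satisfies (IIA), provided that ties are broken by a fixed order and the best element exists. The main example is the minimization of a lower semicontinuous criterion $V:\R^d\to(-\infty,\infty]$. In that case we always take the lexicographically smallest minimizer.

A \emph{$T$-step learner} sees the menu only through its own choices. At step $s$, it uses $Y$, $\omega$ and $\theta_1,\dots,\theta_{s-1}$ to select a rational choice function $\Gamma_s$, and it receives $\theta_s=\Gamma_s(\Theta)$. Its output is $\hat\theta=\theta_T$. The $\theta_s$ are assumed jointly measurable in $(Y,\omega,\Theta)$, with the Hausdorff metric on menus. Computation between steps is unrestricted. An output computed in some other way can be projected onto $\Theta$ in one more step, and this does not increase its error.

A one-step learner is what we call a \emph{data-driven preference}. This covers ERM, max-min and variational DRO, and the single-source Dirichlet process and outlier-filtering criteria of Bariletto et al.\ (2024), with hyperparameters that may depend on the data in any way. Cross-validation of constrained fits uses one step per fit. Projected gradient descent uses one step per iteration.

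A learner is \emph{convex} if each of its steps minimizes a lower semicontinuous quasi-convex criterion. This is the form that ambiguity aversion, that is, a preference for hedging, takes on the parameter space. Since $h(\cdot,\xi)$ is convex, the expected utility, max-min, variational and smooth criteria are all convex in $\theta$.

\section{A Single Preference: The Gaussian Width Barrier}\label{sec:single}

For a menu $K$, define the local Gaussian width and the critical radius by
\[
w_K(t):=\sup_{c\in K}\E\max_{x\in K\cap B(c,t)}\ip{Z}{x-c},\qquad
t(K):=\sup\{t\in[0,\diam K]:w_K(t)\ge t^2\}.
\]
Let $\mathfrak F(K)$ be the family of menus that are contained in the image of $K$ under some isometry of $\R^d$. A learner designed for $\mathfrak F(K)$ knows the shape of the model. It does not know its position, its orientation, or which further convex constraints will be imposed.

\begin{theorem}\label{thm:width}
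For every $d$ and every menu $K\subset\R^d$,
\[
\inf_{\textnormal{one-step learners}}\ \sup_{\Theta\in\mathfrak F(K)}\ \sup_{\theta_\star\in\Theta}\E\|\hat\theta-\theta_\star\|^2\ \asymp\ t(K)^2 .
\]
The upper bound is attained by least squares, $V(\theta)=\|Y-\theta\|^2$.
\end{theorem}

The upper bound is classical (Wainwright, 2019, Chapter 13). The lower bound gives the critical radius an operational meaning: it is the minimax rate of rational choice. Least squares is an expected utility criterion. Hence, in this setting, weakening the independence axiom gains at most a constant factor as long as (IIA) is kept.

The proof takes a cone inside $K$ with the true mean at its apex. When the cone is wide, some reflection fixes the observation and sends a neighborhood of the apex further into the cone. The original and the reflected problem then have the same data, and each menu contains all the good answers to the other. By (IIA), the learner fails on one of them. The interplay of symmetry and (IIA) is in the spirit of Nash (1950).

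\begin{example}
On the original scale, let $d=n$ and $K=\{\theta:\sum_k k^{2s}\theta_k^2\le1\}$ with $0<s<1/2$. After rescaling, $K$ has Gaussian width at most $(n\sum_k k^{-2s})^{1/2}$ and contains a ball of radius $n^{1/2-s}$. Thus $t(K)^2$ has order $n^{1-s}$, with constants depending on $s$. Every data-driven preference therefore has worst-case excess risk of order at least $n^{-s}$ on $\mathfrak F(K)$. An estimator that knows the menu attains the faster rate $n^{-2s/(2s+1)}$, by truncating in the principal axes of an enclosing copy of $K$. These are the two exponents of Birg\'e and Massart (1993), and the gap between them holds for all criteria.
\end{example}

\begin{remark}
If the position and orientation of $K$ are known, a preference can rank decisions by their distance from a minimax estimator for $K$. Its risk is then at most $\M(K)$ on every menu inside $K$. So Theorem~\ref{thm:width} does not dispute the value of tailoring a regularizer or an ambiguity set to a known model. Such a preference may still fail to exploit a menu that is much simpler than the model, which is the subject of the next section.
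\end{remark}

\section{Sequences of Preferences}\label{sec:many}

For $2\le r\le d$, define
\[
\mathcal E_T(d,r):=\inf_{T\textnormal{-step learners}}\ \sup_{\Theta:\,\M(\Theta)\le r}\ \sup_{\theta_\star\in\Theta}\E\|\hat\theta-\theta_\star\|^2 .
\]
The learner may depend on $d$, $r$ and $T$. Let $\mathcal E^{\mathrm{cvx}}_T(d,r)$ be the same quantity for convex learners. An estimator with full knowledge of the menu has risk at most $r$ on this family.

Our upper bounds use the constraint $\M(\Theta)\le r$ only through the following standard consequence of convexity and Fano's inequality (compare Neykov, 2023).

\begin{lemma}\label{lem:packing}
Let $\M(\Theta)\le r$ with $r\ge1$, and let $R\ge\varepsilon\ge4\sqrt r$. If $M$ points of $\Theta$ lie in a ball of radius $R$ and have pairwise distances at least $\varepsilon$, then $\log M\le18\,rR^2/\varepsilon^2$.
\end{lemma}

\subsection{Ambiguity-Averse Preferences}

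\begin{theorem}\label{thm:convex}
Let $2\le r\le d$. Then
\begin{enumerate}
\item[(a)] $\mathcal E_1(d,r)\asymp\sqrt{dr}$;
\item[(b)] $\mathcal E_T^{\mathrm{cvx}}(d,r)\asymp\sqrt{dr}$ for all $1\le T\le e^{\sqrt{dr}}$.
\end{enumerate}
Both rates are attained by one step of least squares.
\end{theorem}

The rate is the geometric mean of the benchmark $r$ and the risk $d$ of ignoring the menu. Part (b) shows that tuning, aggregating or iterating convex DRO criteria cannot improve it. Its proof adapts the device of a ball with a hidden spike, known from oracle lower bounds for the diameter (Brieden et al., 2001).

\subsection{Arbitrary Preferences}

A nonconvex criterion can ask for the point of the menu that is farthest from everything seen so far, and this reveals a hidden spike at once. Such criteria do change the rate.

\begin{theorem}\label{thm:general}
For all $2\le r\le d\le T$,
\[
\mathcal E_T(d,r)\ \asymp\ \min\Big\{\sqrt{dr},\ r+\frac{r^2}{\log T}\Big\}.
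\]
With $\log(2dT)$ in place of $\log T$, the lower bound holds for every $T\ge1$, even if the menus are restricted to origin-symmetric convex bodies.
\end{theorem}

For the lower bound, we surround the true mean with many decoys, each a small ball at a random location. The data shift the posterior of the true mean by less than the radius of these balls. The true mean therefore lies in a ball that is exchangeable with the decoys. By Carath\'eodory's theorem, each choice depends on at most $d+1$ balls, so the learner is unlikely ever to touch the right one. This way of counting essential elements comes from randomized linear programming and scenario optimization (Clarkson, 1995; Calafiore and Campi, 2005).

\begin{corollary}\label{cor:price}
Let $d\ge2$. The price of rational choice, $\sup_{2\le r\le d}\mathcal E_T(d,r)/r$, has order $\sqrt d$ for $T=1$ and order $(d/\log T)^{1/3}$ for $d\le T\le e^d$.

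Moreover, for each $a>0$ there is $c_a>0$ such that the following holds for large $d$. Every learner with at most $d^a$ steps has worst-case risk at least $c_a(d/\log d)^{1/3}\M(\Theta)$ on some origin-symmetric convex body $\Theta\subset\R^d$.
\end{corollary}

A membership, separation, projection or linear optimization query can each be answered with one step. The corollary therefore applies to randomized algorithms in the usual oracle model of convex optimization, and it remains valid when they can also solve nonconvex problems exactly.

\section{Learning the Test Directions From the Menu}\label{sec:algorithm}

The learner behind Theorem~\ref{thm:general} first explores the menu to find a small set of directions along which distant feasible points differ. It then matches the data along those directions only.

The basic routine takes a center $c\in\Theta$, a radius $R$, a tolerance $\eta$, and an observation $Y'\sim\mathcal N(\theta_\star,\sigma^2I_d)$. It works with the normalized local menu $\Theta'=\{x\in B(0,1):c+Rx\in\Theta\}$. An optimization over $\Theta'$ costs one step, since the criterion can be set to $+\infty$ outside $B(c,R)$. For a finite set $\W$, put
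\[
\mathcal U_\W:=\{u\in B(0,1):|\ip uw|\le\eta\text{ for all }w\in\W\},\qquad
\|x\|_\W:=\max_{u\in\mathcal U_\W}\ip ux .
\]
Starting from $\W=\emptyset$, the routine has two phases.
\begin{enumerate}
\item \emph{Search.} Maximize $\|x\|_\W$ over $\Theta'$. If the maximum is at most $1/4$, go to the second phase. Otherwise, add to $\W$ the maximizer $x$ and a vector $u\in\mathcal U_\W$ with $\ip ux=\|x\|_\W$, and repeat.
\item \emph{Fit.} Let $\hat x$ minimize $\max_{w\in\W}|\ip{w}{(Y'-c)/R-x}|$ over $\Theta'$, where an empty maximum is zero. Return $c'=c+R\hat x$.
\end{enumerate}
The search maximizes a convex function, so it expresses the opposite of a preference for hedging. Theorem~\ref{thm:convex}(b) shows that some nonconvex step is needed. The search resembles greedy reduced basis methods (Binev et al., 2011), and the fit is a minimum distance or polyhedral estimate (Yatracos, 1985; Juditsky and Nemirovski, 2020).

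The main point is that the search ends after roughly $e^L$ steps, for a parameter $L$ that may be much smaller than $r$. A local net of the menu, in contrast, can require a number of points exponential in $r$.

\begin{lemma}\label{lem:search}
Let $\M(\Theta)\le r$ and $1\le L\le r$. Set
\[
m=\lceil2^{18}r/L\rceil,\qquad \eta=2^{-11}/m,\qquad N=\lceil2^{13}me^L\rceil .
\]
For every $c\in\Theta$ and $R\ge128\sqrt{mr}$, the search adds fewer than $mN$ pairs to $\W$.
\end{lemma}

\begin{lemma}\label{lem:halving}
Under the assumptions of Lemma~\ref{lem:search}, if $\theta_\star\in\Theta\cap B(c,R)$, then
\[
\Pp\big[\|c'-\theta_\star\|>R/2\big]\le4mN\exp\Big(-\frac{\eta^2R^2}{32\sigma^2}\Big).
\]
\end{lemma}

The full learner halves the radius repeatedly, as in Neykov (2023), until it reaches the order $r/\sqrt L$. Each round uses an independent noisy copy of $Y$, obtained by Gaussian sample splitting (Nemirovski, 2000).

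\section{Conclusion}\label{sec:conclusion}

Reading learning rules as preferences makes it possible to study all of them at once. For Gaussian estimation under convex constraints, the costly axiom is the one that all the standard ambiguity models retain, namely that choices do not depend on irrelevant alternatives. Under this axiom, ERM already has the best worst-case rate on the families considered here. Better rates require information about the menu, and convex criteria extract it too slowly.

The results have several limits. They concern rates, with constants that we have not optimized, and they rely on the Gaussian model. The learner of Section~\ref{sec:algorithm} needs a bound $r$ on the minimax risk, and we count its optimization steps rather than its running time. For arbitrary preferences and $1<T<d$, our upper and lower bounds do not match in general.

\appendix
\section{Technical Proofs}\label{app:proofs}

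We use the following standard facts. If $f$ is $t$-Lipschitz, then $f(Z)-\E f(Z)$ is sub-Gaussian with variance proxy $t^2$. In particular, its variance is at most $t^2$, each tail beyond $u$ has probability at most $e^{-u^2/2t^2}$, and the maximum of $M$ such variables has mean at most $t\sqrt{2\log M}$. Projection onto a menu is $1$-Lipschitz. If $\theta$ belongs to the menu and $\theta+v$ is the projection of $\theta+Z$, then
\begin{equation}\label{eq:basic}
\|v\|^2\le\ip Zv .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:width}.}
\emph{Upper bound.} Least squares commutes with isometries, so assume $\Theta\subseteq K$. The claim is trivial if $t(K)=\diam K$. Otherwise take $t\in(t(K),\diam K]$, so that $w_K(t)<t^2$. Since $K$ contains a segment of length $t$, we have $w_K(t)\ge t/\sqrt{2\pi}$, and hence $t^2\ge1/(2\pi)$.

Let $f(Z)=\max_{x\in K\cap B(\theta_\star,t)}\ip Z{x-\theta_\star}$ and $v=\hat\theta-\theta_\star$. If $\|v\|>t$, then convexity and \eqref{eq:basic} give $\|v\|\le f(Z)/t$. Therefore
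\[
\E\|v\|^2\le t^2+\E f(Z)^2/t^2\le2t^2+1\le9t^2 .
\]
Now let $t\downarrow t(K)$.

\emph{Lower bound.} If $t(K)\le100$, take two points of $K$ at distance $\ell=\min\{\diam K,1\}\ge t(K)/100$. The two laws of $Y$ are at total variation distance at most $1/2$. Every estimator thus has risk at least $\ell^2/16$ at one of the points.

Suppose now that $t(K)>100$. Choose $t\in(t(K)/2,t(K)]$ with $w_K(t)\ge t^2$. The supremum defining $w_K(t)$ is attained, by compactness and upper semicontinuity. Translate $K$ so that it is attained at $c=0$, and put $A=K\cap B(0,t)$.

\emph{Step 1: a cone.} Since $\diam K\ge t$, there is a unit vector $\nu$ with $(t/2)\nu\in K$. Define
\[
D=\tfrac7{16}t\nu+\tfrac18A,\qquad \Theta_0=\conv(\{0\}\cup D),\qquad F_0=\Theta_0\cap B(0,t/64),\qquad o=\tfrac t{16}\nu .
\]
By convexity $\Theta_0\subseteq K$. Every $b\in D$ satisfies
\begin{equation}\label{eq:base}
\tfrac5{16}t\le\ip b\nu\le\|b\|\le\tfrac9{16}t .
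\end{equation}
Fix $b\in D$, and reflect in the hyperplane through $o$ with normal $b$. A point $a\in F_0$ is sent to $a+\mu b$, where $\mu=2\ip{o-a}b/\|b\|^2$. By \eqref{eq:base},
\[
\ip{o-a}b\ge\frac{5t^2}{256}-\frac{9t^2}{1024}>0,\qquad \mu\le\frac{2\|o-a\|}{\|b\|}\le\frac12 .
\]
Also, $a=\lambda b'$ for some $b'\in D$ and $0\le\lambda\le1/20$. Hence $a+\mu b=\lambda b'+\mu b\in\Theta_0$. Since $F_0$ lies strictly on one side of the hyperplane, it is disjoint from its image.

Set $\Theta_1=\Theta_0-o$ and $F=F_0-o$, and let $H_b$ be the linear reflection with normal $b$. We have shown that
\begin{equation}\label{eq:reflect}
H_bF\subseteq\Theta_1\setminus F\qquad\text{for every }b\in D .
\end{equation}

\emph{Step 2: a reflection that fixes the data.} Let $X=-o+Z$ and $g(z)=\max_{b\in D}\ip zb$. The function $g$ is $t$-Lipschitz and $\E g(Z)\ge t^2/8$. So the event
\[
\mathcal G=\{g(Z)\ge t^2/16,\ g(-Z)\ge t^2/16\}
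\]
has probability at least $1-2e^{-t^2/512}\ge1/2$. We have $0<\ip bo\le t^2/16$ for $b\in D$. Hence, on $\mathcal G$, the function $b\mapsto\ip bX$ takes a nonnegative and a negative value on $D$. As $D$ is convex, some $b\in D$ satisfies $\ip bX=0$, that is, $H_bX=X$.

\emph{Step 3: pairing the problems.} Let $U$ be Haar distributed on the orthogonal group, independently of $(X,\omega)$. Consider the menu $U\Theta_1\in\mathfrak F(K)$, the mean $\theta_\star=-Uo\in U\Theta_1$, and the observation $Y=UX$. Given $U$, we have $Y\sim\mathcal N(\theta_\star,I_d)$. The error is at most $t/64$ exactly when the choice belongs to $UF$.

Fix $\omega$ and a value of $X$ in $\mathcal G$, and let $H=H_b$ be as in Step 2. Let $S$ be the set of orthogonal matrices $U$ for which the error is at most $t/64$. Suppose that both $U$ and $UH$ belong to $S$. Since $UHX=UX$, the learner uses the same choice function $\Gamma$ in both problems. By \eqref{eq:reflect},
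\[
\Gamma(U\Theta_1)\in UF=UH(HF)\subseteq UH\Theta_1,\qquad
\Gamma(UH\Theta_1)\in UHF\subseteq U\Theta_1 .
\]
Both choices lie in the menu $U\Theta_1\cap UH\Theta_1$, so by (IIA) they coincide. This contradicts $F\cap HF=\emptyset$.

Thus $S$ and $SH$ are disjoint, and $S$ has Haar measure at most $1/2$. By Fubini's theorem, the error exceeds $t/64$ with probability at least $1/4$. The same then holds conditionally on some fixed $U$, and the risk in that problem is at least $t^2/2^{14}$. \qed

\paragraph{Proof of Lemma~\ref{lem:packing}.}
Shrink the points toward one of them by the factor $4\sqrt r/\varepsilon\le1$. The new points belong to $\Theta$, are $4\sqrt r$-separated, and lie in a ball of radius $R'=4\sqrt rR/\varepsilon$. An estimator with worst-case risk at most $2r$ has error below $2\sqrt r$ with probability at least $1/2$, and it then identifies the point. Under the uniform prior on the points, the mutual information between $\theta_\star$ and $Y$ is at most $R'^2/2$. Fano's inequality gives $\log M\le R'^2+2\log2\le18\,rR^2/\varepsilon^2$. \qed

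\paragraph{A Gaussian prior.}
The next two proofs share a construction. For $0<\kappa\le1/2$, draw $\theta_\star\sim\mathcal N(0,\frac\kappa{1-\kappa}I_d)$ and set $G_0=\theta_\star-\kappa Y$. A covariance computation shows that $G_0\sim\mathcal N(0,\kappa I_d)$ is independent of $Y$. Since $\E\|Y\|^2\le2d$,
\begin{equation}\label{eq:Y}
\Pp\big[\|Y\|>4\sqrt d\big]\le1/8 .
\end{equation}
Let $\tilde\theta$ be a function of $Y$ and of variables independent of $(\theta_\star,Y)$. Then $\tilde\theta-\kappa Y$ is independent of $G_0$. Among balls of a given radius, the centered one has the largest Gaussian measure. With the Chernoff bound for $\chi^2_d$, this gives
\begin{equation}\label{eq:blind}
\Pp\big[\|\tilde\theta-\theta_\star\|^2\le\kappa d/100\big]\le\Pp[\chi_d^2\le d/100]\le(e/100)^{d/2}<1/6 .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:convex}.}
\emph{Upper bounds.} Let $\M(\Theta)\le r$, $c\in\Theta$ and $t\ge8\sqrt r$. By Lemma~\ref{lem:packing}, the set $\Theta\cap B(c,t)$ is covered by at most $e^{72r}$ balls of radius $t/2$ with centers in $\Theta$. On each piece, the maximum of $\ip Z{x-c}$ is $t$-Lipschitz in $Z$ and has mean at most $w_\Theta(t/2)$. Hence
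\[
w_\Theta(t)\le w_\Theta(t/2)+12t\sqrt r .
\]
Iterate until the radius falls below $8\sqrt r$, and then use $w_\Theta(t)\le t\sqrt d$. This gives $w_\Theta(t)\le8\sqrt{dr}+24t\sqrt r$ for all $t$, so $t(\Theta)^2\lesssim\sqrt{dr}$. Theorem~\ref{thm:width} now bounds the risk of least squares.

\emph{Lower bounds.} Put $\rho=\sqrt{r/2}$. A menu that lies within distance $\rho$ of a line has minimax risk at most $1+\rho^2\le r$, as one sees by projecting $Y$ onto the line.

(a) Let $t^2=\rho\,\E\|Z\|$. Since $\E\|Z\|\ge\sqrt{d/2}\ge\rho$, we have $t\ge\rho$ and $t^2\ge\sqrt{dr}/2$. Let $K$ be the Minkowski sum of $B(0,\rho)$ and a segment of length $t$. Then $w_K(t)\ge t^2$, so $t(K)\ge t$. Every menu in $\mathfrak F(K)$ has minimax risk at most $r$, and Theorem~\ref{thm:width} applies.

(b) Use the Gaussian prior with $\kappa=\sqrt{r/d}/48$, and set
\[
\Theta^-=B(0,\rho),\qquad \Theta=\conv(\Theta^-\cup\{\pm\theta_\star\}).
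\]
Then $\M(\Theta)\le r$. Fix $(Y,\omega)$ with $\|Y\|\le4\sqrt d$, and run the learner on $\Theta^-$. At a step with criterion $V$ and choice $x$, the points preferred to $x$ form the union of two convex sets,
\[
\{V<V(x)\}\qquad\text{and}\qquad\{V\le V(x)\}\cap\{q:q<_{\mathrm{lex}}x\}.
\]
Both are disjoint from $\Theta^-$. By separation, each lies in a halfspace $\{q:\ip\nu q\ge\rho\}$ with $\|\nu\|=1$. The whole run produces $2T$ such vectors $\nu$.

Suppose that $|\ip\nu{\theta_\star}|<\rho$ for all of them. Then no point of $\Theta\setminus\Theta^-$ lies in any of these halfspaces. By induction on the steps, the runs on $\Theta$ and $\Theta^-$ coincide.

Now $\theta_\star=\kappa Y+G_0$ and $\kappa\|Y\|\le\rho/2$. So the conditional probability that the runs differ is at most
\[
4Te^{-\rho^2/8\kappa}=4Te^{-3\sqrt{dr}}\le4e^{-4}<1/8 .
\]
Apply \eqref{eq:Y}, and apply \eqref{eq:blind} to the output on $\Theta^-$. The squared error on $\Theta$ exceeds $\kappa d/100$ with probability at least $1/2$. The menu is a function of $\theta_\star$ alone. Hence, for some fixed $\theta_\star$, the risk is at least $\kappa d/200\asymp\sqrt{dr}$. \qed

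\paragraph{Proof of the lower bound in Theorem~\ref{thm:general}.}
The ball $B(0,\sqrt r)$ has minimax risk at most $r$. It contains the vertices of a cube $\{\pm1\}^{\lfloor r\rfloor}$, and under the uniform prior on these the Bayes risk is a constant multiple of $\lfloor r\rfloor$. Hence $\mathcal E_T(d,r)\gtrsim r$.

Put $\Lambda=\log(2dT)$. It remains to treat the case $\Lambda\le r$, and to prove a lower bound of order
\[
t^2:=\beta\min\{\sqrt{dr},\,r^2/\Lambda\},
\]
where $\beta\le1/2$ is a small absolute constant.

\emph{Step 1: three nested menus.} Use the Gaussian prior with $\kappa=t^2/d$. Set $\rho=4\kappa\sqrt d$ and $N=8T(d+1)$. Draw $G_1,\dots,G_N$ iid from $\mathcal N(0,\kappa I_d)$, independently of $(\theta_\star,Z,\omega)$. For $0\le j\le N$, let $D_j=B(G_j,\rho)\cup B(-G_j,\rho)$. Define the origin-symmetric convex bodies
\[
\Theta^-=\conv\bigcup_{j=1}^ND_j,\qquad
\Theta=\conv(\Theta^-\cup\{\pm\theta_\star\}),\qquad
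\Theta^+=\conv\bigcup_{j=0}^ND_j .
\]
The learner faces $\Theta$, and the pair $(\Theta,\theta_\star)$ is independent of $(Z,\omega)$. The other two menus serve only in the analysis. If $\|Y\|\le4\sqrt d$, then $\theta_\star\in B(G_0,\rho)$, and so
\begin{equation}\label{eq:sandwich}
\Theta^-\subseteq\Theta\subseteq\Theta^+ .
\end{equation}

\emph{Step 2: the menu has small minimax risk.} Let $P=\conv\{\pm\theta_\star,\pm G_1,\dots,\pm G_N\}$. Let $\mathcal A$ be the event that all these points have norm at most
\[
b:=\sqrt{2\kappa}\,\big(\sqrt d+\sqrt{2\log(8N+8)}\big).
\]
Gaussian concentration and a union bound give $\Pp[\mathcal A]\ge7/8$. Since $\log(8N+8)\lesssim\Lambda\le d$, we have $b\lesssim t$.

Fix a realization in $\mathcal A$, and estimate by projecting the observation onto $P$. For a mean in $P$, inequality \eqref{eq:basic} bounds the risk by $b\sqrt{2\log(2N+2)}$. Every point of $\Theta$ is within $\rho$ of $P$, and moving the mean by $\rho$ changes the error by at most $2\rho$. Therefore
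\[
\M(\Theta)\le8\rho^2+2b\sqrt{2\log(2N+2)}\lesssim t^4/d+t\sqrt\Lambda\le(\beta^2+\sqrt\beta)\,r .
\]
For $\beta$ small enough, $\M(\Theta)\le r$ on $\mathcal A$.

\emph{Step 3: the learner does not notice the true mean.} Run the learner on $\Theta^+$. Call an index $j\in\{0,\dots,N\}$ essential if one of the $T$ choices lies outside $\conv\bigcup_{i\ne j}D_i$. By Carath\'eodory's theorem, each choice lies in the convex hull of at most $d+1$ of the sets $D_i$. So at most $T(d+1)$ indices are essential.

The vectors $G_0,\dots,G_N$ are iid and independent of $(Y,\omega)$, and $\Theta^+$ is a symmetric function of them. All indices are thus equally likely to be essential, and
\[
\Pp[0\text{ is essential}]\le\frac{T(d+1)}{N+1}\le\frac18 .
\]
Suppose that $0$ is not essential and that \eqref{eq:sandwich} holds. We claim that the runs on the three menus coincide. If they agree before step $s$, they use the same $\Gamma_s$. Since $\Gamma_s(\Theta^+)\in\Theta^-$, axiom (IIA) gives $\Gamma_s(\Theta^+)=\Gamma_s(\Theta)=\Gamma_s(\Theta^-)$. The claim follows by induction.

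The output on $\Theta^-$ is a function of $(Y,\omega,G_1,\dots,G_N)$, so \eqref{eq:blind} applies to it. For the output $\hat\theta$ on $\Theta$, we obtain
\[
\Pp\big[\mathcal A\cap\{\|\hat\theta-\theta_\star\|^2>t^2/100\}\big]\ge1-\tfrac38-\tfrac16>\tfrac13 .
\]
Conditioning on $(\theta_\star,G_1,\dots,G_N)$ yields a fixed menu with $\M(\Theta)\le r$, and a mean in it, at which the risk is at least $t^2/300$. \qed

\paragraph{Proof of Lemma~\ref{lem:search}.}
Suppose that the search produces pairs $(x_i,u_i)$ for $i=1,\dots,mN$. All these vectors have norm at most one, and
\begin{equation}\label{eq:triangular}
\ip{u_i}{x_i}>\tfrac14,\qquad |\ip{u_i}{u_j}|\le\eta\quad\text{and}\quad|\ip{u_i}{x_j}|\le\eta\quad\text{for }j<i .
\end{equation}
For any index set $J$, the Gram matrix of $(u_i)_{i\in J}$ has operator norm at most $1+\eta|J|$. Hence
\begin{equation}\label{eq:bessel}
\sum_{i\in J}\ip{u_i}a^2\le(1+\eta|J|)\|a\|^2\qquad\text{for all }a\in\R^d .
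\end{equation}
We show that averages of $m$ of the points $x_i$ form a packing that is too large for Lemma~\ref{lem:packing}.

\emph{Step 1: typical averages.} Split the indices into $m$ consecutive blocks of size $N$, and let $\bar x_l$ be the mean of the $x_i$ in block $l$. For a tuple $I=(i_1,\dots,i_m)$ with $i_l$ in block $l$, set
\[
S_l(I)=\sum_{q\le l}(x_{i_q}-\bar x_q),\qquad S_0(I)=0 .
\]
For a uniformly random tuple this is a martingale with $\E\|S_m\|^2\le m$. Call $I$ typical if $\max_l\|S_l(I)\|\le2\sqrt m$. By Doob's inequality, at least $\frac34N^m$ tuples are typical.

\emph{Step 2: few typical sums are close to any point.} Fix $a\in\R^d$. Let $I$ be a typical tuple for which $\zeta=a-S_m(I)$ has norm at most $\sqrt m/32$. Define
\[
a_l:=a+\bar x_l-\sum_{q>l}(x_{i_q}-\bar x_q)=S_{l-1}(I)+x_{i_l}+\zeta .
\]
The first expression shows that $a_l$ is determined by $a$ and $i_{l+1},\dots,i_m$. The second shows that $\|a_l\|\le4\sqrt m$.

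By \eqref{eq:bessel}, $\sum_l\ip{u_{i_l}}\zeta^2\le m/512$. So at least $m/2$ positions $l$ satisfy $|\ip{u_{i_l}}\zeta|\le1/16$; call them good. At a good position, \eqref{eq:triangular} gives
\[
\ip{u_{i_l}}{a_l}\ge\tfrac14-2m\eta-\tfrac1{16}\ge\tfrac18 .
\]
Thus $i_l$ belongs to the list $J=\{i:\ip{u_i}{a_l}\ge1/8\}$. As in the Johnson bound of coding theory, this list is short. Indeed, \eqref{eq:bessel} gives $|J|/64\le16m(1+\eta|J|)$, and therefore $|J|\le2^{11}m$.

To specify $I$, first give its set of good positions, and then give $i_m,i_{m-1},\dots,i_1$ in this order. There are at most $2^{11}m\le N$ options at a good position, and $N$ at any other. The number of such tuples is therefore at most
\[
2^mN^m(2^{11}m/N)^{m/2}\le N^me^{-mL/2}.
\]

\emph{Step 3: the packing.} By Steps 1 and 2, a maximal $(\sqrt m/32)$-separated subset of the typical sums $S_m(I)$ has $M\ge\frac34e^{mL/2}$ elements. Hence $\log M\ge2^{17}r-1$.

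The corresponding points $c+\frac Rm\sum_lx_{i_l}$ belong to $\Theta$ by convexity. They are $\varepsilon$-separated for $\varepsilon=R/(32\sqrt m)\ge4\sqrt r$, and they lie in a ball of radius $2R/\sqrt m=64\varepsilon$. Lemma~\ref{lem:packing} gives $\log M\le18\cdot64^2r<2^{17}r-1$, a contradiction. \qed

\paragraph{Proof of Lemma~\ref{lem:halving}.}
Write $Y'=\theta_\star+\sigma Z'$ and $x_\star=(\theta_\star-c)/R\in\Theta'$. The final set $\W$ does not depend on $Y'$, and it has fewer than $2mN$ elements, all of norm at most one. Outside an event of the stated probability, we therefore have $\sigma|\ip w{Z'}|/R\le\eta/4$ for all $w\in\W$.

In that case the fit criterion is at most $\eta/4$ at $x_\star$, hence also at $\hat x$. So $v=\hat x-x_\star$ satisfies $|\ip wv|\le\eta/2$ for all $w\in\W$. If $\|v\|>1/2$, then $v/\|v\|\in\mathcal U_\W$, and the stopping rule gives
\[
\|v\|\le\|v\|_\W\le\|\hat x\|_\W+\|x_\star\|_\W\le1/2 ,
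\]
a contradiction. Thus $\|c'-\theta_\star\|=R\|v\|\le R/2$. \qed

\paragraph{Proof of the upper bound in Theorem~\ref{thm:general}.}
Least squares has risk $\lesssim\sqrt{dr}$ by Theorem~\ref{thm:convex}. This suffices if $r^2/\log T\ge\sqrt{dr}$. It also suffices if $T$, and hence $d$, is below an absolute constant. So assume that $T$ is large and that $r^3\le d\log^2T$.

Put $L=\min\{r,\frac14\log T\}$. Then $1\le L\le r$ and $\log r\le4L$. With $m,\eta,N$ as in Lemma~\ref{lem:search},
\[
m\asymp r/L,\qquad mN\lesssim r^2e^L,\qquad\log(4mN)\lesssim L .
\]
Set $R_0=C_0r/\sqrt L$. For a large absolute constant $C_0$, we have
\begin{equation}\label{eq:R0}
R_0\ge128\sqrt{mr},\qquad \eta^2R_0^2/64\ge1+\log(4mN).
\end{equation}
Let $R_j=2^jR_0$ and $k=\lceil\log_2d\rceil$.

\emph{Independent copies.} Let $\sigma_j^2=2^{j+1}$ for $0\le j\le k$, and let $\sigma_{k+1}^2=2^{k+1}$, so that $\sum_j\sigma_j^{-2}=1$. Using the seed, draw independent $Z_j\sim\mathcal N(0,\sigma_j^2I_d)$ and set
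\[
Y_j=Y+Z_j-\sum_{l=0}^{k+1}\sigma_l^{-2}Z_l .
\]
These vectors are jointly Gaussian and uncorrelated. They are thus independent, with $Y_j\sim\mathcal N(\theta_\star,\sigma_j^2I_d)$.

\emph{The learner.} Let $c_k$ be the projection of $Y_0$ onto $\Theta$. For $j=k,\dots,1$, apply the routine of Section~\ref{sec:algorithm} to $(c_j,R_j,\eta,Y_j)$, and call the result $c_{j-1}$. Output $c_0$.

If $\M(\Theta)\le r$, then Lemma~\ref{lem:search} bounds the number of steps by
\[
1+k(mN+1)\lesssim r^2e^L\log T\le T^{2/3+1/4}\log^{7/3}T .
\]
This is at most $T$ when $T$ is large. Unused steps repeat the last criterion. On other menus the learner is stopped after $T$ steps.

\emph{The risk.} Say that round $j$ fails if $\|c_j-\theta_\star\|\le R_j$ but $\|c_{j-1}-\theta_\star\|>R_{j-1}$. The center $c_j$ is independent of $Y_j$. By Lemma~\ref{lem:halving} and \eqref{eq:R0}, round $j$ fails with probability at most
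\[
4mN\exp(-2^j\eta^2R_0^2/64)\le e^{-2^j}.
\]
We always have $\|c_{j-1}-c_j\|\le R_j$, and hence $\|c_0-c_j\|\le2R_j$. Let $\Delta=\|c_k-\theta_\star\|\le\|Y_0-\theta_\star\|$, so that $\E\Delta^4\le12d^2$.

If $\Delta>R_k$, the final error is at most $3\Delta$. If round $j$ fails, it is at most $3R_j$. In all remaining cases it is at most $R_0$. Since $R_k\ge d$,
\[
\E\|c_0-\theta_\star\|^2\le\frac{9\,\E\Delta^4}{R_k^2}+9R_0^2\sum_{j\ge1}4^je^{-2^j}+R_0^2\lesssim R_0^2\asymp r+\frac{r^2}{\log T}.
\]
This proves the upper bound. \qed

\paragraph{Proof of Corollary~\ref{cor:price}.}
For $T=1$, use Theorem~\ref{thm:convex}(a); the ratio $\sqrt{d/r}$ is largest at $r=2$. For $d\le T\le e^d$, Theorem~\ref{thm:general} gives a ratio of order $\min\{\sqrt{d/r},\,1+r/\log T\}$. The first term decreases in $r$ and the second increases. Both have order $(d/\log T)^{1/3}$ at $r=\max\{2,\,d^{1/3}\log^{2/3}T\}$. For the last assertion, apply the lower bound of Theorem~\ref{thm:general} with $T=\lceil d^a\rceil$ and $r=d^{1/3}\log^{2/3}(2dT)$, which belongs to $[2,d]$ for large $d$. \qed

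\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

O.~Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: General theory and applications. \emph{Annals of Statistics}, 46, 2018.

N.~Bariletto, K.~Nguyen, and N.~Ho. Data-driven DRO and economic decision theory: An analytical synthesis with Bayesian nonparametric advancements. arXiv:2405.13160, 2024.

P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM Journal on Mathematical Analysis}, 43, 2011.

L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65, 1983.

L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields}, 97, 1993.

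A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.

G.~Calafiore and M.~C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.

S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42, 2014.

K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

A.~Juditsky and A.~Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electronic Journal of Statistics}, 14, 2020.

L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1, 1973.

T.~Mathieu and S.~Minsker. Excess risk bounds in robust empirical risk minimization. arXiv:1910.07485, 2019.

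S.~Mendelson. ``Local'' vs.\ ``global'' parameters: Breaking the Gaussian complexity barrier. \emph{Annals of Statistics}, 45, 2017.

J.~F. Nash. The bargaining problem. \emph{Econometrica}, 18, 1950.

A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.

M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Transactions on Information Theory}, 69, 2023.

M.~Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv preprint, 2025.

A.~Prasadan and M.~Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

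M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.

L.~Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Annals of Statistics}, 41, 2013.

\endgroup
\end{document}
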